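# PAC LEARNING FROM DISCREET TEACHERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PAC learning under helpful distributions, the teacher chooses its useful examples by looking at a representation of the target, and the standard teacher for DNF formulas and decision lists gives that representation away. We ask whether this can be avoided. A polynomial-time teacher is called *discreet* if its teaching sets for two representations of the same function cannot be told apart. It is proved that no discreet teacher makes DNF properly learnable unless NP ⊆ P/poly. When arbitrary hypotheses are allowed, deterministic discreet teachers are useless for DNF and decision lists: they can be replaced by advice which does not depend on the target. The same holds for statistically discreet teachers, unless unsatisfiability has small nondeterministic circuits infinitely often. Finally, under a subexponential Learning With Errors assumption, DNF has a computationally discreet teacher if and only if indistinguishability obfuscation of all circuits exists, and in that case every concept class has one. As a by-product, under the same assumption, an obfuscator for DNF formulas yields an obfuscator for all circuits.

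**Mathematics Subject Classification.** 68Q32, 68Q17, 94A60.

*Keywords and phrases:* PAC learning, teaching model, collusion, obfuscation.

## Introduction

A teacher who knows a formula for the target can make a hard learning problem easy. In the model of Denis and Gilleron [8], the teacher selects polynomially many useful examples, the distribution must give each of them some weight, and the learner may spend time polynomial in the inverse of the least such weight. Two examples per monomial then suffice to learn DNF formulas and decision lists.

This model has an unusual feature: a concept is a *name* of a function. Two equivalent formulas may have different teaching sets, and with the teacher of [8] they do. Denis and Gilleron end by asking whether their teaching sets have already begun to encode the target, and they observe that collusion lacks a precise definition. The condition usually adopted, due to Goldman and Mathias [13] and characterized in [18], is that extra correct examples must not mislead the learner. It does not limit what the examples disclose.

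We study a precise question of this kind: *can an efficient teacher teach a function without disclosing which name it has in mind?* We call a teacher discreet if equivalent names of equal length lead to teaching sets which are equal, statistically close, or computationally indistinguishable. Monotone DNF formulas have a teacher which is discreet in the strongest sense. For general DNF formulas we treat all three senses.

First, if the learner must output a DNF formula, as in [8], then even computational discretion implies NP ⊆ P/poly. The proof starts from the colouring gadgets of Alekhnovich *et al.* [1], extended to the whole cube in the manner of Feldman [9]. We apply them to a product of two graphs, so that a colouring of either graph gives a name for the same function, and we conclude with the tournament argument of Ko [19]. A related conflict between obfuscation and witness-preserving reductions was found by Mazor and Pass [22].

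Second, let the learner output any circuit. We show, with no assumption, that a deterministic discreet teacher for DNF or decision lists can be dispensed with, and we extend this to statistical discretion. The target is hidden behind a condition which is hard to satisfy, an idea used by Angluin and Kharitonov [2] against membership queries. Our teacher, however, reads the whole formula. Goldwasser and Rothblum [14] ruled out statistical obfuscation, unless the polynomial hierarchy collapses, by comparing a formula with a constant; see [6] for approximate obfuscation. That comparison is not enough here, because a teaching set need not reveal whether the target is constant.

Third, we show that the remaining case is equivalent to indistinguishability obfuscation [4], assuming that Learning With Errors (LWE) is subexponentially hard. Obfuscators exist under well-studied assumptions [16], and so discreet teachers exist under the same assumptions. Our converse says that any discreet teacher for DNF can be turned into an obfuscator for all circuits. Garg *et al.* [11] reduced general obfuscation to that of NC¹ circuits, using the two-key technique of [23]. Later reductions reach threshold circuits of constant depth, for black-box obfuscation [3], and computations of constant degree [20]. We reach depth two, and we start from a teacher, which is a weaker object than an obfuscator. To our knowledge both points are new. One ingredient is that a junta can carry an LWE secret. We claim no novelty for this: Vardi [29] has shown that juntas, and hence DNF formulas, are hard to learn under subexponential LWE.

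Section 1 defines discreet teachers. Proper learning is treated in Section 2, deterministic and statistical discretion in Section 3, and obfuscation in Section 4. The two main proofs of Section 4 are given in the appendices.

## 1. DISCREET TEACHERS

### 1.1. Notations and preliminary definitions

Let $X_n=\{0,1\}^n$. A concept $c$ is a string, of length $|c|\ge n$, which names a boolean function on $X_n$. In each concept class, $c(x)$ is computable in polynomial time from $c$ and $x$. Names may be padded with blanks. Two concepts are *twins* if they have the same length and name the same function on the same $X_n$. We denote by DL the class of decision lists whose tests are arbitrary monomials.

The oracle $EX(c,D)$ returns $(x,c(x))$ with $x$ drawn according to $D$. The error of a hypothesis $h$ is $D(\{x\mid h(x)\ne c(x)\})$. For a set $\tau$ of examples, $D_{\min}(\tau)$ is the least weight of an instance of $\tau$, and is 1 if $\tau$ is empty.

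By the Chernoff bounds, $k$ hypotheses can be *tested* on $O(\log(2k/\delta)/\epsilon)$ fresh examples. With probability at least $1-\delta$, all those of error at most $\epsilon/2$ pass the test and all those of error greater than $\epsilon$ fail it.

A function is *negligible* if it is eventually smaller than every inverse polynomial. Consider a family of pairs of distributions, each pair having a length parameter $l$. The pairs are *indistinguishable* if, for every polynomial $p$ and all large $l$, no circuit of size $p(l)$ distinguishes a pair of parameter $l$ with advantage greater than $1/p(l)$.

### 1.2. Definition of the model

In this paper a *teacher* for $C$ is a probabilistic polynomial-time algorithm $\mathcal T$ which maps each $c\in C$ to a set $\mathcal T(c)$ of examples of $c$.

**Definition 1.1.** $\mathcal T$ *teaches* $C$ if there are an algorithm $\mathcal A$ and a polynomial $p$ such that, for every $c\in C$, the set $\tau=\mathcal T(c)$ is good for $c$ except with probability negligible in $|c|$.

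A set $\tau$ of examples of $c$ is *good for $c$* if the following holds for all $\epsilon,\delta$, all $l\ge|c|$ and all $D$ with $D_{\min}(\tau)>0$. With probability at least $1-\delta$, the algorithm $\mathcal A(\epsilon,\delta,l)$ with oracle $EX(c,D)$ halts within $p(1/\epsilon,1/\delta,l,1/D_{\min}(\tau))$ steps and outputs a circuit of error at most $\epsilon$.

If the hypotheses are concepts of $C$, then $\mathcal T$ teaches $C$ *properly*.

For a deterministic teacher and proper hypotheses, this is learnability in usually polynomial time in the sense of [8].

**Definition 1.2.** A teacher $\mathcal T$ is

- *canonical* if it is deterministic and $\mathcal T(c)=\mathcal T(c')$ for all twins $c,c'$;
- *statistically discreet* if, for twins, the statistical distance between $\mathcal T(c)$ and $\mathcal T(c')$ is bounded by a negligible function of $|c|$;
- *computationally discreet* if, for twins, $\mathcal T(c)$ and $\mathcal T(c')$ are indistinguishable.

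Each condition implies the next. The time bound matters, since an unbounded teacher could first replace $c$ by its lexicographically first twin.

The teacher of [8] gives the least and the greatest point of each monomial. It is not discreet: over $X_3$, the monomial $x_1$ contributes the instances $100,111$, while the equivalent formula $x_1x_2+x_1\overline{x_2}$ contributes $100,101,110,111$.

Some classes which are not known to be PAC learnable do have canonical teachers. For a monotone DNF formula, take its minimal true points. On any sample containing them, the disjunction of the monotone monomials of the positive examples is the target. For a junta given by its variables and its truth table, take all points which vanish outside the relevant variables. On any sample containing them, the relevant variables are those along which two neighbouring examples have different labels, and the table can be read off. In both cases Theorem 4.5 of [8] provides the learner.

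We shall use learners through the following lemma.

**Lemma 1.3.** *Suppose that $\mathcal T$ teaches $C$. There is an algorithm $\mathcal B(\tau,\epsilon,\delta,l)$, running in time polynomial in $Card(\tau),1/\epsilon,1/\delta,l$, with the following property. If $|c|\le l$ and $\tau$ is good for $c$, then for every distribution $D$, given $EX(c,D)$, it outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It is proper if $\mathcal A$ is.*

*Proof.* Let $D'$ be the average of $D$ and the uniform distribution on the instances of $\tau$, with $D'=D$ if $\tau$ is empty. We can simulate $EX(c,D')$, and $1/D'_{\min}(\tau)\le 2Card(\tau)+1$. Run $\mathcal A(\epsilon/2,\delta,l)$ for the number of steps which this bound allows. The error under $D$ is at most twice the error under $D'$. □

## 2. PROPER LEARNING OF DNF FORMULAS

**Theorem 2.1.** *If a computationally discreet teacher teaches DNF properly, then* NP ⊆ P/poly.

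We use the theorem of Zuckerman [31]: for every $\gamma>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor $N^{1-\gamma}$.

Let $G,H$ be graphs on $[N]=\{1,\dots,N\}$. Their product $G\times H$ has vertex set $V=[N]^2$. Two vertices $(u,v)$ and $(u',v')$ are adjacent when $uu'$ is an edge of $G$ and $vv'$ is an edge of $H$. A proper colouring of either factor induces a proper colouring of the product. The next lemma is the partition argument used by Zhu [30].

**Lemma 2.2.** *From an independent set $I$ of $G\times H$, one can compute in polynomial time an independent set of $G$ or of $H$ with at least $|I|/(2N)$ vertices.*

*Proof.* Let $I'$ be the set of all $(u,v)\in I$ such that no $(u',v)\in I$ has $u'$ adjacent to $u$. For each $v$, the set $\{u\mid(u,v)\in I'\}$ is independent in $G$.

For each $u$, the set $\{v\mid(u,v)\in I\setminus I'\}$ is independent in $H$. Indeed, suppose it contains adjacent vertices $v,v'$. Some $(u',v)\in I$ has $u'$ adjacent to $u$, and this vertex is adjacent to $(u,v')\in I$, which is impossible.

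The sizes of these $2N$ sets add up to $|I|$. □

*Proof of Theorem 2.1.* Choose an integer $K\ge1$ such that, for large $N$, the algorithm $\mathcal B(\tau,N^{-5},1/10,N^9)$ runs in time $N^K$ on teaching sets of concepts of length $N^9$. Let $r=2K+2$. From now on $N$ is large with respect to $r$.

*One function with two names.* Take $r$ blocks of variables $x_{j,a}$, with $1\le j\le r$ and $a\in V$. In an assignment, a block is a *vertex* if it has exactly one 1. It is an *edge* if it has exactly two 1s, at adjacent vertices of $G\times H$. Otherwise it is *irregular*. Let $f_{G,H}$ be 0 when no block is irregular and some block is an edge, and 1 in all other cases.

The property "some block is irregular" has a DNF formula $g$ with $O(rN^6)$ monomials: some block is null, or has three 1s, or has two non-adjacent 1s. Given a proper colouring $col:V\to[k]$ of $G\times H$, consider
$$g\ \vee\bigvee_{(i_1,\dots,i_r)\in[k]^r}\ \bigwedge_{j=1}^r\ \bigwedge_{a:\,col(a)\ne i_j}\overline{x_{j,a}}. \tag{1}$$
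When $g=0$, this formula is true exactly when the 1s of each block have a single colour, that is, when no block is an edge. So it represents $f_{G,H}$ for every choice of the colouring. If $k^r\le N$, it can be padded to length $N^9$.

Let $\mathcal G_N$ be the set of graphs on $[N]$ with chromatic number at most $N^{1/r}$, and fix an optimal colouring of each. For $G,H\in\mathcal G_N$, let $c^1_{G,H}$ and $c^2_{G,H}$ be the formulas (1) obtained from the colouring of $G$ and from that of $H$ respectively. They are twins.

*What a hypothesis reveals.* To *solve* a graph on $[N]$ means to find an independent set of size at least $\sqrt N/2$. We construct a polynomial-time algorithm $E(G,H,\tau)$ which solves $G$ or $H$ with probability at least $9/10$ whenever $\tau$ is good for one of the twins. We may suppose that both graphs have an edge.

Define $D$ as follows. Draw $w\in V^r$ uniformly and write it as $r$ vertex blocks. With probability $1/2$, keep this positive example. Otherwise, replace a uniformly chosen block by a uniformly chosen edge, which gives a negative example. No colouring is needed to produce these labelled examples, so $E$ can run $\mathcal B(\tau,N^{-5},1/10,N^9)$ on them. Suppose that the output $h$, which has $s\le N^K$ monomials, has error at most $N^{-5}$.

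The points of $V^r$ accepted by a monomial form a product $I_1\times\dots\times I_r$. Call the monomial *heavy* if this product has density at least $1/(4s)$. Since $h$ accepts at least half of $V^r$, its heavy monomials together accept at least a quarter of $V^r$. Each heavy monomial has a factor $I_j$ with
$$|I_j|\ge(4s)^{-1/r}N^2\ge N^{3/2}.$$

We claim that one of these large factors is independent. Suppose that each of them contains an edge $\{a,b\}$. A monomial which accepts both vertices $a$ and $b$ in block $j$ has no positive literal in that block, and contains neither $\overline{x_{j,a}}$ nor $\overline{x_{j,b}}$. It therefore accepts the edge $\{a,b\}$ in that block. Thus, for at least a quarter of all $w$, some replacement gives a negative example accepted by $h$. There are at most $rN^4$ possible replacements, so the error is at least $1/(8rN^4)>N^{-5}$, a contradiction.

Algorithm $E$ inspects all the factors, finds an independent one of size at least $N^{3/2}$, and applies Lemma 2.2.

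*Using discretion.* For $G,H\in\mathcal G_N$, put
$$a(G,H)=\Pr[E(G,H,\mathcal T(c^1_{G,H}))\text{ solves }H],$$
$$b(G,H)=\Pr[E(G,H,\mathcal T(c^2_{G,H}))\text{ solves }G].$$
Replacing $c^2_{G,H}$ by its twin changes the second probability by a negligible amount. Hence $a(G,H)+b(G,H)\ge4/5$.

Write $G\to H$ if $a(G,H)\ge2/5$ or $b(H,G)\ge2/5$. In that case, the colouring of $G$ allows us to solve $H$ in polynomial time with probability at least $2/5$. For all $G,H$, equal or not, we have $G\to H$ or $H\to G$. By averaging, every nonempty subset of $\mathcal G_N$ has an element which points to at least half of that subset. Choosing such elements greedily, we get at most $1+\log_2|\mathcal G_N|\le N^2$ graphs which together point to every graph of $\mathcal G_N$.

Take these graphs and their colourings as advice. Solutions can be checked, so we may repeat the algorithm and fix its random bits. This gives polynomial-size circuits which solve every graph of $\mathcal G_N$.

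Let $\gamma=1/(2r)\le1/8$, and consider an $N$-vertex graph of chromatic number at most $N^\gamma$. As long as $N'\ge\sqrt N$ vertices remain, they induce a graph of $\mathcal G_{N'}$, and we can remove an independent set of size at least $N^{1/4}/2$. This colours the graph with at most $2N^{3/4}+\sqrt N\le N^{1-\gamma}$ colours. For graphs of larger chromatic number, every proper colouring is within a factor $N^{1-\gamma}$ of the optimum. Zuckerman's theorem now gives NP ⊆ P/poly. □

The proof also applies to learners which use polynomial advice. For such learners the condition is exact: if NP ⊆ P/poly, a shortest consistent DNF formula can be found, and the empty teacher suffices.

## 3. CANONICAL AND STATISTICALLY DISCREET TEACHERS

From now on hypotheses are arbitrary circuits. A class is *PAC learnable with advice* if it has a polynomial-time distribution-free learner, with no teacher, which receives a string of polynomial length depending only on the size bound $l$.

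**Theorem 3.1.** *Let $C$ be DNF or DL.*

*(i) If a canonical teacher teaches $C$, then $C$ is PAC learnable with advice.*

*(ii) If a statistically discreet teacher teaches $C$, then $C$ is PAC learnable with advice, or CNF unsatisfiability has polynomial-size nondeterministic circuits for infinitely many input lengths.*

Let $C_l$ be the set of concepts of size at most $l$, viewed as functions on $X_l$ by adding dummy variables. Let $\varphi$ be a CNF formula of length $m$ over variables $w_1,\dots,w_m$. For $c\in C_l$, define the *locked* concept
$$(\varphi\triangleright c)(w,x)=\neg\varphi(w)\vee c(x).$$
It belongs to $C$: put the negations of the clauses of $\varphi$ in front of $c$, as monomials with value 1. Pad all these concepts, and the constant concept $\mathbf 1$ on $X_{m+l}$, to a common length $L$ polynomial in $m+l$. If $\varphi$ is unsatisfiable, then $\varphi\triangleright c$ and $\mathbf 1$ are twins.

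Say that $\varphi$ *hides* $c$ if the statistical distance between $\mathcal T(\varphi\triangleright c)$ and $\mathcal T(\mathbf 1)$ is at most $2/3$.

**Lemma 3.2.** *For all $l,m$, at least one of the following holds:*

*(a) there are $l+1$ satisfiable formulas of length $m$ such that each $c\in C_l$ is hidden by one of them;*

*(b) there are $m+1$ concepts of $C_l$ such that no satisfiable formula of length $m$ hides all of them.*

*Proof.* We sample from an optimal strategy, as in [21]. By the minimax theorem there are two cases. In the first, some distribution on satisfiable formulas hides each $c$ with probability at least $1/2$. Since $|C_l|<2^{l+1}$, a list of $l+1$ independent draws satisfies (a) with positive probability. In the second, there is a distribution on $C_l$ such that each satisfiable formula hides a random concept with probability at most $1/2$. There are at most $2^m$ formulas, so $m+1$ draws satisfy (b) with positive probability. □

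**Lemma 3.3.** *In case (a), for large $l$, the set $C_l$ is PAC learnable in time polynomial in $l,m,1/\epsilon,1/\delta$, given as advice one satisfying assignment of each of the $l+1$ formulas.*

*Proof.* Let $c$ be the target. For each assignment $w$ of the advice, draw $\tau$ from $\mathcal T(\mathbf 1)$. Run $\mathcal B(\tau,\epsilon/2,1/2,L)$, turning each example $(x,c(x))$ into $((w,x),c(x))$. If the output is $h$, keep $h(w,\cdot)$ as a candidate.

Suppose that $w$ satisfies a formula $\varphi$ which hides $c$. The transformed examples are then examples of $\varphi\triangleright c$. The set $\tau$ is good for this concept with probability at least $1/3$ minus a negligible amount, hence at least $1/4$. So the candidate has error at most $\epsilon/2$ with probability at least $1/8$. Repeat $O(\log(2/\delta))$ times and test the candidates. □

*Proof of Theorem 3.1.* We may suppose that $l$ is large.

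(i) Consider the question whether a given string is a prefix of a concept of $C_l$ consistent with a given sample of $4(l+3)$ examples. By Cook's theorem it reduces to the satisfiability of a CNF formula of some polynomial length $m=m(l)$. The advice says which case of Lemma 3.2 holds for $(l,m)$. In case (a), apply Lemma 3.3.

In case (b), the advice lists the concepts $c_0,\dots,c_m$. As $\mathcal T$ is canonical, a formula $\varphi$ of length $m$ is satisfiable if and only if $\mathcal T(\varphi\triangleright c_i)\ne\mathcal T(\mathbf 1)$ for some $i$. We can therefore find, by prefix search, a concept of $C_l$ consistent with $4(l+3)$ random examples. Its error exceeds $1/4$ with probability at most $2^{l+1}(3/4)^{4(l+3)}\le1/4$. This is a weak learner for $C_l$ under all distributions, and boosting [28] makes it a PAC learner with the same advice.

(ii) Take $m=l$. If (a) holds for all large $l$, apply Lemma 3.3. Otherwise (b) holds for infinitely many $m$. For such a large $m$, consider the $m+1$ statistical distances between $\mathcal T(\varphi\triangleright c_i)$ and $\mathcal T(\mathbf 1)$. They are all below $1/3$ if $\varphi$ is unsatisfiable, and one of them exceeds $2/3$ if $\varphi$ is satisfiable.

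The promise problem of accepting pairs of sampling circuits at distance below $1/3$, and rejecting those at distance above $2/3$, is in AM [10, 27]. So it has polynomial-size nondeterministic circuits. The conjunction of $m+1$ such circuits recognizes the unsatisfiable formulas of length $m$. □

## 4. COMPUTATIONALLY DISCREET TEACHERS

### 4.1. Obfuscation and Learning With Errors

**Definition 4.1** [4]. An *(indistinguishability) obfuscator* for a class $C$ is a probabilistic polynomial-time algorithm $\mathcal O$ such that:

- except with probability negligible in $|c|$, the output $\mathcal O(c)$ is a circuit which agrees with $c$ on all inputs;
- for twins $c,c'$, the outputs $\mathcal O(c)$ and $\mathcal O(c')$ are indistinguishable.

Since names can be padded, their length serves as the security parameter.

An *LWE sample* [26] with secret $t\in\mathbb Z_q^d$ is a vector $(a,\langle t,a\rangle+\eta)\in\mathbb Z_q^{d+1}$. Here $a$ is uniform in $\mathbb Z_q^d$, and $\eta$ is a discrete Gaussian of parameter $2\sqrt d$, conditioned on $|\eta|\le d$.

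**Assumption 4.2.** There is $\beta\in(1/2,1)$ with the following property. For every polynomially bounded modulus $q(d)$ and all large $d$, no circuit of size $2^{d^\beta}$ distinguishes LWE samples with a common uniform secret from uniform vectors with advantage $2^{-d^\beta}$.

### 4.2. The equivalence theorem

The first direction needs no assumption.

**Proposition 4.3.** *A class which has an obfuscator is taught by a computationally discreet teacher.*

The proof is given in Appendix A. The teacher writes an obfuscation of the target into its instances, using a code which can be decoded whatever other examples appear. Our main result is the converse.

**Theorem 4.4.** *Under Assumption 4.2, if a computationally discreet teacher teaches DNF, then the class of all boolean circuits has an obfuscator.*

The proof is given in Appendix B. As in [11], the circuit is encrypted under two keys, and a simple program decrypts the results of certified homomorphic evaluations. Two further difficulties have to be overcome:

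- The program must be a DNF formula. We use a key of polylogarithmic length and move all computation into the instance, so that the key only selects which variables are read.
- A teaching set does not allow us to evaluate the program. It only helps a learner which already has labelled examples. We train the learner on encryptions of known bits, as in [17], and arrange that a real query looks like a training example *even to someone who holds the secret key*. This is needed because the teacher sees the key.

**Corollary 4.5.** *Under Assumption 4.2, the following are equivalent:*

1. *DNF is taught by a computationally discreet teacher;*
2. *DL is taught by a computationally discreet teacher;*
3. *every concept class is taught by a computationally discreet teacher;*
4. *DNF has an obfuscator;*
5. *the class of all circuits has an obfuscator.*

*Proof.* A concept $c$ can be translated into a circuit, and a DNF formula $c$ into a decision list, whose padded length depends only on $|c|$. These translations preserve twins. With Proposition 4.3 they give $5\Rightarrow3\Rightarrow2\Rightarrow1$ and $5\Rightarrow4\Rightarrow1$. Theorem 4.4 is $1\Rightarrow5$. □

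The formulas used in Theorem 4.4 are disjunctions of a 3-DNF formula and a function of $o(\log n)$ variables. Each of these two classes has a canonical teacher: the first is PAC learnable, and the second was treated in Section 1.2. A single disjunction therefore raises the cost of discretion to that of general obfuscation.

### 4.3. Comparison

The table gives the conditions under which a polynomial-time teacher of each kind teaches DNF.

| teacher | DNF hypotheses | circuit hypotheses |
|---|---|---|
| unrestricted | yes [8] | yes [8] |
| canonical | only if NP ⊆ P/poly | only if DNF is PAC learnable with advice |
| statistically discreet | only if NP ⊆ P/poly | only in the two cases of Th. 3.1 (ii) |
| computationally discreet | only if NP ⊆ P/poly | iff circuits have an obfuscator (under Assumption 4.2) |

## 5. CONCLUSION

Letting the teaching set depend on the name of the target is an essential part of the model of [8]. Unless NP ⊆ P/poly, every polynomial-time teacher which makes DNF properly learnable discloses something about its formula which the function does not determine, and the disclosure can be detected by small circuits. With arbitrary hypotheses, and under Assumption 4.2, it can be concealed exactly when general obfuscation is possible.

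Discretion captures only one aspect of collusion. The teacher of Proposition 4.3 hides its name for the target, yet it transmits a complete program for the function.

We leave two questions open. Does Theorem 2.1 hold for the proper learning of decision lists? Can Assumption 4.2 be replaced by the sole hypothesis that DNF is not PAC learnable with advice?

## APPENDIX A. PROOF OF PROPOSITION 4.3

We use the codes of Parvaresh and Vardy [24] with the analysis of Guruswami, Umans and Vadhan [15]. We include the short proof of the form we need.

**Lemma A.1.** *Let $k\ge2$, let $t$ be the least power of two with $t\ge nk$, and let $q=t^2$. There is a polynomial-time map from strings $z\in\{0,1\}^k$ to sets $W(z)\subseteq X_n$ of size at most $q$, with the following property. Given a nonempty $S\subseteq X_n$ with $q|S|^2\le2^n$, one can list in time polynomial in $n,k,|S|$ at most $|S|$ strings, among which are all $z$ with $W(z)\subseteq S$.*

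*Proof.* Let $m=\lfloor n/\log_2q\rfloor$. Since $2^n<q^{m+1}$, the condition on $S$ implies $|S|<t^m$. If $m=0$, no set $S$ qualifies and we take $W(z)=\{0^n\}$. Otherwise identify $\mathbb F_q^m$ with a subset of $X_n$.

Let $F\in\mathbb F_q[Y]$ be irreducible of degree $k$. Read $z$ as a polynomial of degree less than $k$, put $z_i=z^{t^i}\bmod F$, and let
$$W(z)=\{(z_0(y),\dots,z_{m-1}(y))\mid y\in\mathbb F_q\}.$$

For $j<t^m$ with base-$t$ digits $j_0,\dots,j_{m-1}$, let $M_j=\prod_iY_i^{j_i}$. By linear algebra, find a nonzero polynomial $Q=\sum_{j=0}^{|S|}a_jM_j$ which vanishes on $S\cap\mathbb F_q^m$.

If $W(z)\subseteq S$, then $Q(z_0(Y),\dots,z_{m-1}(Y))$ has $q$ roots and degree at most $m(t-1)(k-1)<q$. So it is zero. Reducing modulo $F$ shows that $z$ is a root of the nonzero polynomial $\sum_ja_jZ^j$ in the field $\mathbb F_q[Y]/F$. There are at most $|S|$ such roots. In characteristic two, both $F$ and the roots can be found in deterministic polynomial time. □

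On input $c$, the teacher computes $z=\mathcal O(c)$, padded to a length $k(|c|)$ which depends only on $|c|$. It outputs $W(z)$ labelled by $c$. Twins give the same labels, so a distinguisher for their teaching sets would be a distinguisher for their obfuscations. The teacher is therefore computationally discreet.

The learner works in stages $i=1,2,\dots$ At stage $i$ it draws $2^i$ examples, whose instances form a set $S$. Its candidates are:

- the *table*, which accepts exactly the positive examples just drawn;
- the circuits on $n$ inputs listed by Lemma A.1, for each length $k(l')$ with $l'\le l$ to which the lemma applies.

It tests them with confidence parameter $\delta/2^{i+1}$ and halts if one passes. With probability at least $1-\delta/2$, no test at any stage goes wrong.

Suppose that $z$ agrees with $c$, which fails only with negligible probability. Let $q$ be the field size for $k(|c|)$, and put $M=\lceil\ln(2q/\delta)/D_{\min}(\tau)\rceil$.

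If $4qM^2\le2^n$, consider a stage with $M\le2^i\le2M$. Lemma A.1 applies at this stage. With probability at least $1-\delta/2$ we have $W(z)\subseteq S$, and then $z$ is a candidate of error zero.

If $2^n<4qM^2$, note that the expected weight of the instances not drawn at stage $i$ is
$$\sum_xD(x)(1-D(x))^{2^i}\le2^{n-i}.$$
At the first stage with $2^i\ge2^{n+2}/(\epsilon\delta)$, Markov's inequality shows that the table has error at most $\epsilon/2$ with probability at least $1-\delta/2$.

In both cases, with probability at least $1-\delta$, the learner outputs a hypothesis of error at most $\epsilon$ in time polynomial in $l,M,1/\epsilon,1/\delta$. □

## APPENDIX B. PROOF OF THEOREM 4.4

We use two published constructions.

**Fact B.1** (levelled homomorphic encryption with polynomial modulus [7, 12]). *For a suitable prime $q$ with $d^4\le q\le d^{O(1)}$, there is a public-key encryption scheme whose algorithms run in time polynomial in $d$ and in a size bound $L$, and which has the following properties.*

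- *The decryption key is $s=(-t,1)\in\mathbb Z_q^{d+1}$. The public key $pk$ contains a matrix $A$ whose $d^2$ columns are LWE samples with secret $t$.*
- *If $\gamma$ encrypts a string $z$ and $U$ is a boolean circuit of size at most $L$, then a deterministic algorithm $Eval(pk,U,\gamma)$ returns $e\in\mathbb Z_q^{d+1}$ with $\langle s,e\rangle=U(z)\lfloor q/2\rfloor+\eta$ and $|\eta|\le q/d$.*
- *A circuit of size $S$ which, given $pk$, distinguishes encryptions of two strings of equal length at most $L$ with advantage $\alpha$ yields an LWE distinguisher of size $S+(dL)^{O(1)}$ and advantage $\alpha/(dL)^{O(1)}-2^{-\Omega(d)}$.*

This is the bootstrapped scheme with one independent key per level, $s$ being the last key. Its output noise is polynomial in $d$ and $\log q$, so the bound $q/d$ is obtained by taking $q$ to be a large enough polynomial.

**Fact B.2** (non-interactive proofs [25]). *Under Assumption 4.2, every NP relation has a non-interactive proof system, with security parameter $\kappa$, a reference string $\sigma$ and a deterministic public verifier, such that for statements of a given polynomial length:*

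- *honest proofs are always accepted;*
- *except with negligible probability, $\sigma$ is* sound*, that is, no false statement has an accepted proof;*
- *for a fixed statement and two witnesses, the two pairs $(\sigma,\text{proof})$ are indistinguishable.*

This is the statistically sound version of [25]. The last property, witness indistinguishability, follows from zero knowledge. It is preserved by repetition with independent reference strings, which makes soundness hold for all statements at once.

Let $\Gamma$ be a circuit with $n$ inputs and a description of length $\kappa$, which we may suppose large. Fix $\theta$ with $1/\beta<\theta<2$, and put
$$d=\lceil(\log_2\kappa)^\theta\rceil,\qquad k=\lceil\sqrt{d+1}\,\rceil.$$
Then
$$2^{d^\beta}=\kappa^{\omega(1)},\qquad q^k=\kappa^{o(1)}. \tag{2}$$
Let $U_x$ be a universal circuit, of size $L=\kappa^{O(1)}$, which maps the description of $\Gamma$ to $\Gamma(x)$. By the first part of (2), encryptions are indistinguishable for the parameter $\kappa$.

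### B.1. Legal pairs

Generate independent keys $(pk_1,s_1)$ and $(pk_2,s_2)$, with matrices $A_1,A_2$. Let $\gamma_i$ be an encryption under $pk_i$ of a twin $\Gamma_i$ of $\Gamma$, and put $P=(pk_1,\gamma_1,pk_2,\gamma_2)$.

Let $u=(0,\dots,0,1)$ and $Z=\lfloor q/16\rfloor$. A pair $(e_1,e_2)$ is *legal* for $P$ if there are bits $b,r$, an input $x\in X_n$, vectors $v_i\in\{0,1\}^{d^2}$ and integers $\zeta_i\in[-Z,Z]$ such that
$$e_i=b\cdot Eval(pk_i,U_x,\gamma_i)+A_iv_i+\big(r\lfloor q/2\rfloor+\zeta_i\big)u\qquad(i=1,2). \tag{3}$$
Legality is an NP statement about $(P,e_1,e_2)$. Let $\sigma$ be a reference string for such statements.

Put $\mu=(b\,\Gamma(x))\oplus r$. The noise of $A_iv_i$ is at most $d^3\le q/d$, and $2\lfloor q/2\rfloor\equiv-1\pmod q$. Hence
$$\langle s_i,e_i\rangle=\mu\lfloor q/2\rfloor+\zeta_i+\xi_i,\qquad|\xi_i|\le3q/d, \tag{4}$$
where $\xi_i$ does not depend on $\zeta_i$. Let $Dec_i(e)$ be 1 if the residue $\langle s_i,e\rangle$ lies in $(q/4,3q/4)$, and 0 otherwise. By (4), every legal pair satisfies
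$$Dec_1(e_1)=Dec_2(e_2)=\mu. \tag{5}$$

**Lemma B.3.** *Fix $x$, the keys and the ciphertexts. Choose $r,v_i,\zeta_i$ uniformly in (3). The statistical distance between the distributions of $(\mu,e_1,e_2)$ for $b=0$ and for $b=1$ has expectation $o(1)$ over the keys and ciphertexts, uniformly in $\Gamma$ and $x$.*

*Proof.* In both cases $\mu$ is uniform and independent of the $v_i$ and $\zeta_i$. The vector $e_i$ is determined by its first $d$ coordinates together with $\langle s_i,e_i\rangle$.

For fixed $\mu$ and $v_i$, deleting $\xi_i$ from (4) changes the distribution by at most $|\xi_i|/(2Z+1)=O(1/d)$. After this deletion, the inner product no longer depends on $v_i$ or $b$.

The first $d$ coordinates are a fixed translate of $A_i'v_i$, where $A'_i$ consists of the first $d$ rows of $A_i$. This matrix is uniform and $q$ is prime. By the leftover hash lemma, the expected distance of $A_i'v_i$ from uniform is at most $\frac12(q^d/2^{d^2})^{1/2}=o(1)$. So both distributions are close to one which does not depend on $b$. □

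### B.2. Two twin formulas

Split the $d+1$ coordinates into at most $k$ blocks $J$, each of size at most $k$. From $(P,\sigma)$ alone, construct a circuit $R$ of fan-in two, with input $(e_1,e_2,\pi)$, which computes:

- a bit $ok$, equal to 1 if the input is well formed and $\pi$ is an accepted proof that $(e_1,e_2)$ is legal;
- for each $i\in\{1,2\}$, each block $J$ and *each* vector $a\in\mathbb Z_q^J$, the binary expansion of $\langle a,e_i|_J\rangle\bmod q$, which we call the *register* $(i,J,a)$.

By the second part of (2), $R$ has size polynomial in $\kappa$.

Introduce one boolean variable for each input and each gate of $R$, and add dummy variables so that there are at least $\kappa$. The *trace* of an input of $R$ is the resulting assignment, with the dummy variables set to 0. Let $g$ be the 3-DNF formula which is true when $ok=0$ or when some gate disagrees with its inputs.

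For each tuple $(\lambda_J)_J$ of residues whose sum modulo $q$ lies in $(q/4,3q/4)$, form the monomial which states that, for every $J$, the register $(i,J,s_i|_J)$ contains $\lambda_J$. Let $F_i$ be the disjunction of these monomials. It has at most $q^k$ monomials and reads at most $k\lceil\log_2q\rceil=o(\log\kappa)$ variables. Put
$$c_i=g\vee F_i\qquad(i=1,2),$$
padded to a common length $l$ polynomial in $\kappa$. Only $P$, $\sigma$ and $s_i$ are needed to construct $c_i$.

**Lemma B.4.** *If $\sigma$ is sound, then $c_1$ and $c_2$ are twins.*

*Proof.* Both are true where $g=1$. An assignment with $g=0$ is, up to dummy variables, the trace of an accepted triple $(e_1,e_2,\pi)$, and $c_i$ takes the value $Dec_i(e_i)$ on it. By soundness the pair is legal, so (5) applies. □

### B.3. The obfuscator

Given $(P,\sigma)$, the procedure $Sample(b,x)$ chooses $r,v_i,\zeta_i$ uniformly and computes $(e_1,e_2)$ by (3). With this witness it produces a proof $\pi$ of legality. It returns $(y,r)$, where $y$ is the trace of $(e_1,e_2,\pi)$.

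By (5), $Sample(0,0^n)$ is exactly an oracle $EX(c_1,D)$ for some distribution $D$. It uses no secret key.

```
Algorithm O₀
input: a circuit Γ
begin
    Generate both key pairs and σ; encrypt Γ under each key
    Construct c₁ and set τ to T(c₁)
    Set h to B(τ, 1/20, 1/20, l), run with the oracle Sample(0, 0ⁿ)
    Draw random bits ω for one further call to Sample
    output the circuit which, on input x,
        computes (y, r) = Sample(1, x) with the bits ω
        and returns h(y) ⊕ r
end
```

**Lemma B.5.** *For every $x$, the circuit $\mathcal O_0(\Gamma)$ returns $\Gamma(x)$ with probability at least $3/4$.*

*Proof.* For $b\in\{0,1\}$, experiment $b$ constructs $h$ as above and then draws $(y,r)$ from $Sample(b,x)$. It succeeds if $h(y)=\mu$, where $\mu=(b\,\Gamma(x))\oplus r$. We must show that experiment 1 succeeds with probability at least $3/4$.

In experiment 0, the pair $(y,\mu)$ is a fresh example from the training distribution. By Lemma 1.3, this experiment succeeds with probability at least $9/10-o(1)$.

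Use the same keys and ciphertexts in both experiments. By Lemma B.3, we can couple their choices of $r,v_i,\zeta_i$, independently of $\sigma$, so that the two triples $(\mu,e_1,e_2)$ coincide with probability $1-o(1)$.

Fix keys, ciphertexts and choices for which they coincide. The experiments now differ only in the witness used to prove one fixed statement. A polynomial-size circuit containing the fixed data, including $s_1$, can finish the experiment from $(\sigma,\pi)$: it constructs $c_1$, runs $\mathcal T$ and $\mathcal B$, computes the trace $y$, and checks whether $h(y)=\mu$. By witness indistinguishability, the two conditional probabilities of success differ negligibly.

Hence experiment 1 succeeds with probability at least $9/10-o(1)$. □

**Lemma B.6.** *For twins $\Gamma,\Gamma'$, the outputs $\mathcal O_0(\Gamma)$ and $\mathcal O_0(\Gamma')$ are indistinguishable.*

*Proof.* The output is computed in polynomial time from $(P,\sigma,\tau)$ and fresh random bits, so it suffices to consider this triple. Let $H(\Gamma_1,\Gamma_2,i)$ be the distribution of $(P,\sigma,\mathcal T(c_i))$ when $\gamma_1$ encrypts $\Gamma_1$ and $\gamma_2$ encrypts $\Gamma_2$. Consider the sequence
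$$H(\Gamma,\Gamma,1),\quad H(\Gamma,\Gamma',1),\quad H(\Gamma,\Gamma',2),\quad H(\Gamma',\Gamma',2),\quad H(\Gamma',\Gamma',1).$$

The first step changes the message encrypted under $pk_2$, while $s_2$ is not used. The third changes the message encrypted under $pk_1$, while $s_1$ is not used. Both are undetectable by Fact B.1 and (2).

For the second and fourth steps, fix the keys, the ciphertexts and $\sigma$. Except with negligible probability $\sigma$ is sound, and then $c_1,c_2$ are twins by Lemma B.4. Their length is at least $\kappa$, so the discretion of $\mathcal T$ makes these steps undetectable as well. □

Finally, let $\mathcal O(\Gamma)$ be the majority of $16\kappa+1$ independent outputs of $\mathcal O_0(\Gamma)$. By Lemma B.5 and Hoeffding's inequality, it is wrong on a given input with probability at most $e^{-2\kappa}$. As $n\le\kappa$, it agrees with $\Gamma$ on all inputs with probability at least $1-2^{-\kappa}$. Replacing the copies one at a time and applying Lemma B.6 shows that its outputs on twins are indistinguishable. Thus $\mathcal O$ is an obfuscator for all circuits. □
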